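\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\I}{\mathrm{i}}

\begin{document}

\begin{center}
{\large\bf Diffusing Pheromones as Memory for Robot Teams:\\
A Space Complexity Perspective}

\vspace*{0.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract}: A robot that leaves visible marks can keep one bit on each of
the $N$ squares of its environment. We determine, up to polylogarithmic
factors, how many bits $k$ robots can keep in a pheromone that diffuses
linearly over a walled 2D grid. Each robot has polynomially many states, moves
at most one square and deposits at most one unit per timestep, and senses with
inverse-polynomial adversarial error. Suppose that the pheromone does not
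evaporate, the error is at most $k/N$, and $N/k$ is at least polylogarithmic.
Then the answer is $k^{2/3}N^{1/3}$ on an open square floor and
$k^{1/3}N^{2/3}$ under the best arrangement of obstacles. For robots that sense
only gradients on an open floor, we also determine the dependence on
evaporation and error. The upper bounds hold for runs of unlimited length. The
lower bounds use constant-size controllers guided by read-only signs. These
results give unconditional polynomial gaps between visual marks and diffusing
fields, both for repairing structures and for the space needed to verify a
team.
\end{quote}

\section{Introduction}

\begin{quote}
``\ldots after the things are broken and scattered \ldots the smell and taste
of things remain poised a long time, like souls, ready to remind us \ldots''\\
--- Marcel Proust, {\em Swann's Way} \cite{Pro22}
\end{quote}

An insect or a small robot has little memory of its own, but it can leave
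traces in its surroundings and consult them later. This use of the environment
is known as stigmergy \cite{TB99}. A visible mark stays where it is put and can
be read separately from its neighbours. A chemical trace spreads, mixes with
other traces, and has to be renewed by robots that can travel only so fast. How
much memory survives under these conditions?

Wareham and Vardy \cite{WV22} began the computational comparison of visual and
scalar-field sensing. They found much the same pattern of tractability and
intractability for both, and asked whether the resemblance would last under
further study. Their fields, however, come from permanent sources, and a source
of short enough range acts exactly like a visible mark. They cautiously
conjectured that their conclusions extend to more realistic settings, and they
named transient pheromone fields as a subject for future work.

We show that the two senses differ polynomially once the field diffuses, and we
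find the exponents. Let $A$ be the number of squares per robot. With visual
marks, a team has $A$ bits of external memory per robot. With a long-lived
diffusing pheromone and sufficiently precise sensors, it has about $A^{1/3}$
bits per robot on an open floor. Well-placed obstacles raise this to about
$A^{2/3}$, and no placement does better.

\subsection{Previous Work}

The closest work is \cite{WV22}, which builds on analyses of construction and
repair by visual robots \cite{WV18,War19}. Its hardness proofs for verification
store one tape symbol per square, under either sense. Tight bounds on the amount
of pheromone needed for foraging are known when a deposit stays on its square
forever \cite{AKS15}. Michael \cite{Mic09} showed that model ants and pheromones
can implement arbitrary logic circuits, and Klyubin, Polani and Nehaniv
\cite{KPN04} measured the flow of information through the environment in simple
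cases of stigmergy. Diffusion has also long been studied as a communication
channel \cite{BW63,EC14}. We know of no earlier matching bounds on the memory
that moving robots can maintain in a diffusing field.

Several of our tools come from other areas. Summarizing old heat sources by
local expansions is the idea behind the fast Gauss transform \cite{GS91} and the
parabolic fast multipole method \cite{Tau07}; see \cite{WG+19} for an overview.
Representing the distant past by a few eigenfunctions appears in \cite{GS90}. We
also use time blocks of geometrically growing length \cite{DG+02}, the
Space-Saving algorithm \cite{MAE05}, and an eigenvalue count of a known type
\cite{LO18}. Our lower bounds borrow the principle of recirculating delay-line
memory.

\subsection{Summary of Results}

We measure memory by a repair task. The {\em capacity} is the largest $m$ for
which a team can inspect an arbitrary structure on $m$ given squares and rebuild
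it after it has been demolished. Consider $k$ robots on $N$ squares, a pheromone
of lifetime $\tau$ (possibly infinite), and sensor error $\eta$. Put
\begin{equation}\label{EqMu}
A=N/k,\qquad \mu=\min\{A^{1/3},\tau^{1/2}\},\qquad
\mu_g=\min\{\mu,\eta^{-1/2}\}.
\end{equation}
If controllers have polynomial size and numerical parameters have $O(\log N)$
bits, the following statements hold up to polylogarithmic factors.

\begin{enumerate}
\item {\bf Open environments}: The capacity of teams that sense only gradients
is $k\mu_g$. If they also sense values, it is at most $k\min\{\mu,1/\eta\}$.
\item {\bf Environments with obstacles}: The capacity is at most $k\mu^2$ in
every connected environment. A comb attains this bound when $\eta\le\mu^{-3}$.
\item {\bf Verification}: Each upper bound also bounds the space needed to
verify a team with a one-square target. Each lower bound is also an amount of
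Turing machine tape that a team can simulate.
\end{enumerate}

\noindent
The lower bounds use read-only signs on the floor. They require $\mu_g$ in (1),
and $\mu$ in (2), to exceed a polylogarithmic threshold.

\subsection{Organization of Paper}

Section \ref{SectForm} defines the model. Section \ref{SectRes} states the
results and explains the mechanisms behind them. Section \ref{SectDisc}
considers their implications, and Section \ref{SectConc} lists open problems.
Full proofs are in the appendix.

\section{Formalizing Diffusing Fields for Construction and Repair}
\label{SectForm}

We keep the synchronous finite-state robots and the two sensing predicates of
\cite{WV22}. We replace permanent sources by diffusing deposits, and we allow
obstacles and sensor error.

\begin{itemize}
\item {\bf Environments}: An environment $E$ is a set of $N\ge2$ squares of the
grid $\mathbb Z^2$, connected through shared sides. All other squares are
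obstacles. It is {\bf open} if $E=\{1,\ldots,n\}^2$. Each square carries a
read-only {\bf sign} from a fixed finite alphabet. Some squares are
{\bf targets}, and each target is either built or unbuilt.

\item {\bf Fields}: Let $(Lf)(x)=\sum_y(f(x)-f(y))$, where $y$ ranges over the
neighbours of $x$ in $E$. If $d_t(x)$ units of pheromone are deposited on $x$ at
time $t$, the concentration obeys
\[
u_0=0,\qquad u_{t+1}=P(u_t+d_t),\qquad P=e^{-1/\tau}e^{-L}.
\]
This is the heat equation with reflecting walls and evaporation. The
{\bf lifetime} $\tau$ is a positive integer or $\infty$. At time $t$, a deposit
made at time $t'$ has {\bf age} $t-t'$.

\item {\bf Robots}: A robot on square $x$ sees the sign and the build status of
$x$. It receives a reading of $u_t(x)$ and, for each neighbour $y\in E$, a
reading of $u_t(x)-u_t(y)$. An adversary may change each reading by at most
$\eta$, where $0<\eta\le1$. The predicate $fval$ compares the first kind of
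reading with a rational threshold, and $fgrd$ compares the second kind with
zero. A controller that does not use $fval$ is {\bf gradient-only}. Using these
inputs, the robot deterministically changes state, may build $x$ if it is a
target, may deposit one unit on $x$ or on a neighbour of $x$, and moves at most
one square.

\item {\bf Robot teams}: A team has at most $k$ robots, where $k\le N$. A
{\bf run} is its evolution under some choice of errors. A run {\bf fails} if two
robots occupy the same square or a robot leaves $E$.
\end{itemize}

\noindent
A {\bf visual} robot has no pheromone. Instead it can read and overwrite one bit
on its current square.

Throughout, $b$ is a number such that $N$, the description length of the
environment and team, $\tau$ (if finite), and the numerators and denominators of
$\eta$ and all thresholds are at most $2^b$. The notations $\tO$ and $\tT$ hide
factors polynomial in $b$. The main case is $b=O(\log N)$. Logarithms have base
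2. The letters $c$ and $C$ denote positive absolute constants, which may change
from line to line.

\begin{definition}
Suppose that a subset $Y$ of the targets is built at time $0$, and that at one
time $t\ge2N$ all targets are reset to unbuilt. A team {\bf repairs} the targets
if, for every $Y$, every such $t$ and every run, the run does not fail, no
target outside $Y$ is ever built, and all of $Y$ is eventually rebuilt. Given
$k,\tau,\eta$ and $b$, the {\bf capacity} of $E$ is the largest number of
targets that can be repaired, over all choices of signs, targets, controllers
and starting squares.
\end{definition}

We also study the following version of the verification problem of \cite{WV22}.

\vspace*{0.1in}\noindent
{\sc Team / diffusing-field environment verification} (TeamEnvVerDF)\\
{\em Input}: An environment with signs and one unbuilt target, $\tau$, $\eta$,
and a team with its starting squares.\\
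{\em Promise}: No run fails, and all runs agree on whether the target is
eventually built.\\
{\em Question}: Is the target eventually built?

\section{Results}
\label{SectRes}

\subsection{Types of Memory Bounds}

Our upper bounds replace the field by a short summary that is kept up to date as
the team operates.

\begin{definition}
A class of teams can be {\bf followed in space} $S\ge b$ if one deterministic
algorithm generates a run of any team in the class, step by step and without
time limit, using $S$ bits of storage. The description of the instance and the
current status of the targets are available to it and are not counted.
\end{definition}

\begin{lemma}\label{LemFollow}
If a class of teams can be followed in space $S$, then these teams can repair
only $O(S)$ targets, and TeamEnvVerDF is solvable for them in space $O(S)$.
\end{lemma}

\noindent
Our lower bounds provide memory that can be rewritten as well as retained.

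\begin{definition}\label{DefSupp}
Given $k,\tau$ and $\eta$, an environment {\bf supports} $m$ bits if both of the
following hold.
\begin{enumerate}
\item At most $k$ copies of one gradient-only controller repair $m$ targets.
\item For every one-tape deterministic Turing machine $M$, there are a
gradient-only controller and a constant $c_M>0$ with the following property. For
every nonempty input $x$ with $|x|\le c_Mm$, signs can be placed so that at most
$k$ copies of the controller never fail and, in every run, build a single target
if and only if $M$ accepts $x$ within its first $\lfloor c_Mm\rfloor$ tape
squares.
\end{enumerate}
\end{definition}

\noindent
In each of our constructions, the controller in (1) is fixed, and the controller
and constant in (2) depend only on $M$. The layout is computable in space
polynomial in $b$.

\subsection{Open Environments}

Recall the quantities $A$, $\mu$ and $\mu_g$ from (\ref{EqMu}).

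\begin{description}
\item[Result A.1:] In open environments, all teams can be followed in space
$\tO(k\min\{\mu,1/\eta\})$, and gradient-only teams can be followed in space
$\tO(k\mu_g)$.
\end{description}

\noindent
A deposit of age about $s$ has been blurred over a distance of about $\sqrt s$.
All such deposits within a box of side $\sqrt s$ can therefore be described
together by a few moments. The environment contains about $N/s$ boxes, and in
$s$ steps the robots reach only about $k\sqrt s$ of them. The smaller of these
two numbers is largest at $s=A^{2/3}$, where it equals $kA^{1/3}$. Evaporation
limits the relevant ages, and sensor error allows us to forget boxes that
received little pheromone.

\begin{description}
\item[Result A.2:] If $\mu_g\ge C\log^2N$, then the open environment with $N$
squares supports at least $c\,k\mu_g/\log^2N$ bits.
\end{description}

\noindent
The robots follow one another around a closed route through widely spaced sites.
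A robot writes a bit by laying a short trail north or south of a site, and the
next robot reads it from the sign of the gradient. The difficulty is that
nothing can be erased and, when $\tau=\infty$, nothing disappears. Two facts
resolve this. First, the $j$th most recent trail at a site has weight about
$j^{-2}$, and $\sum_{j\ge2}j^{-2}<1$. Second, the sites can be arranged so that
the effects of old trails elsewhere nearly cancel in pairs, whatever bits they
encode.

\subsection{Environments with Obstacles}

Walls slow the mixing of pheromone, so a designer might hope to recover the
capacity of visual marks by building enough of them. The next result limits what
any design can achieve.

\begin{description}
\item[Result B.1:] In arbitrary environments, all teams can be followed in space
$\tO(k\mu^2)$.
\end{description}

\noindent
At most $ks$ deposits have age at most $s$. The field of the older ones lies
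close to a space of dimension about $N/\sqrt s$, in every connected environment.
Balancing the two terms gives $kA^{2/3}$.

\begin{description}
\item[Result B.2:] Given $N,k,\tau,\eta$ with $\mu\ge C\log N$ and
$\eta\le\mu^{-3}$, some environment contained in a rectangle of at most $N$
squares supports at least $c\,k\mu^2/\log N$ bits.
\end{description}

\noindent
This environment is a two-sided comb. The robots stay on its spine. A little of
each deposit diffuses into a tooth of length about $\mu$, and keeps seeping out
for about $\mu^2$ steps. The teeth are packed closely, so in that time a robot
can refresh nearly $\mu^2$ bits.

\subsection{Comparison with Visual Sensing}

\begin{description}
\item[Result C.1:] Suppose that $A\ge C\log^6N$, $\tau\ge A^{2/3}$ and
$\eta\le1/A$. The open environment with $N$ squares has capacity
$\tT(k^{2/3}N^{1/3})$. The largest capacity of an environment with at most $N$
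squares is $\tT(k^{1/3}N^{2/3})$. One visual robot can repair $N$ targets in
every environment with $N$ squares.

\item[Result C.2:] Fix $0\le\kappa<1$, and consider instances with
$k\le N^\kappa$, $\tau=\infty$, $\eta=N^{-2}$ and $b\le10\log N$. Then
TeamEnvVerDF is solvable in space $\tO(N^\chi)$, and not in space
$O(N^{\chi-\epsilon})$ for any $\epsilon>0$, where $\chi=(1+2\kappa)/3$ for open
environments and $\chi=(2+\kappa)/3$ for arbitrary environments. For visual
robots, the same statement holds with $\chi=1$.
\end{description}

\noindent
Neither result relies on an unproved complexity assumption. Table \ref{TabSum}
summarizes the comparison.

\begin{table}[h]
\caption{Capacity under the hypotheses of Result C.1, up to factors polynomial
in $b$.}
\label{TabSum}
\centering
\vspace*{0.1in}
\begin{tabular}{|l||c|c|}
\hline
Medium & Whole team & Per robot\\
\hline\hline
Diffusing field, open environment & $k^{2/3}N^{1/3}$ & $A^{1/3}$\\
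Diffusing field, best environment & $k^{1/3}N^{2/3}$ & $A^{2/3}$\\
Visual marks, any environment & $N$ & $A$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}
\label{SectDisc}

\subsection{Implications for the Two Types of Sensing}

Result A.2 shows that verification remains $PSPACE$-hard for diffusing fields,
even for one robot. At that level of detail, the resemblance observed in
\cite{WV22} persists. It ends when memory is measured more finely than
polynomial-time reductions allow. By Result B.1, a team that relies on a
diffusing pheromone needs $N/b^{O(1)}$ members to match one visual robot,
however the environment is designed. This holds without evaporation, so the loss
is caused by the mixing of traces together with finite sensor precision.

The upper bounds do not depend on the robots being poorly informed. Our
algorithms store every robot's position and state. They therefore work equally
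well for robots that know their coordinates and communicate directly.

\subsection{Implications for Real-World Robotics}

Within the model, and up to the hidden factors, the bounds identify which
improvements are worth making. On an open floor, a gradient-only team gains
nothing from a lifetime above $A^{2/3}$ or from sensor error below $A^{-2/3}$.
With constant sensor error, an open floor gives any team only $\tO(1)$ bits per
robot. With precise sensors, adding walls can square the memory per robot.

These conclusions have limits. The constructions need exact synchronous motion,
prepared signs, and large environments. The upper bounds assume linear diffusion
and reflecting walls. They do not cover wind, chemical reactions, or deposits
that remain in place and emit indefinitely. Deposits of the last kind are closer
to the sources of \cite{WV22}.

\section{Conclusions and Future Work}
\label{SectConc}

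Under the stated conditions on precision and area per robot, we have found the
memory of a diffusing field up to polylogarithmic factors, both in open
environments and in the best environments. Several questions remain. For robots
that sense values, our bounds leave a gap between $\eta^{-1/2}$ and $\eta^{-1}$
when error is the limiting factor. The best environment for $\eta>\mu^{-3}$ is
also unknown. Finally, we do not know whether constant-size controllers can
reach the same capacities without signs.

\appendix
\section{Proofs of Results}

\subsection{Facts about Diffusion}

The matrix $L$ is symmetric, and $\langle f,Lf\rangle$ is the sum of
$(f(x)-f(y))^2$ over adjacent pairs. For $s\ge0$, the matrix $e^{-sL}$ is doubly
stochastic. In particular, $P$ does not increase the maximum norm.

\begin{lemma}\label{LemSpec}
In every environment, the eigenvalues of $L$ on functions with sum zero are at
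least $N^{-2}$. For each $\Lambda>0$, at most $1+12N\sqrt\Lambda$ eigenvalues of
$L$ are at most $\Lambda$.
\end{lemma}

\begin{proof}
Let $f$ have sum zero on a connected set of $p$ squares, and let $\mathcal E$ be
the sum of its squared differences over adjacent pairs in that set.
Cauchy--Schwarz along a path gives $\max|f|\le\max f-\min f\le\sqrt{p\mathcal E}$
there. Hence $\sum f^2\le p^2\mathcal E$, which proves the first claim.

The second claim is trivial if $\Lambda>1/36$. Otherwise let
$q=\lfloor1/(6\sqrt\Lambda)\rfloor\ge1/(12\sqrt\Lambda)$. Root a spanning tree at
a leaf, so that each vertex has at most three children. Repeatedly remove a
smallest subtree that consists of a vertex with all its descendants and has at
least $q$ vertices. Together with the remainder, this divides $E$ into at most
$1+N/q$ connected pieces of size at most $3q$. If $f$ has sum zero on every
piece, then $\langle f,Lf\rangle\ge\|f\|_2^2/(9q^2)\ge4\Lambda\|f\|_2^2$. The
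min-max principle completes the proof.
\end{proof}

Let $\e=(0,1)$, and let $|x|$ be the Manhattan norm of a grid point. The heat
kernel of the whole grid is
\[
p_s(x)=\frac1{(2\pi)^2}\int_{[-\pi,\pi]^2}
e^{-s\lambda(\theta)+\I\theta\cdot x}\,d\theta,
\]
where
$\lambda(\theta)=4-2\cos\theta_1-2\cos\theta_2\ge4\|\theta\|_2^2/\pi^2$. In an
open environment, the method of images gives
\begin{equation}\label{EqImg}
e^{-sL}(x,y)=\sum_{y'}p_s(x-y'),
\end{equation}
where $y'$ ranges over $y$ and its images under repeated reflection in the four
walls.

\begin{lemma}\label{LemKer}
(a) If $s\ge1$ and $\nabla^j$ is a composition of $j\le3$ nearest-neighbour
differences, then $|\nabla^jp_s(x)|\le Cs^{-1-j/2}e^{-|x|/\sqrt s}$.

(b) Uniformly over integers $i\ge1$, as $i/\sqrt s\to0$,
\[
p_s((i-1)\e)-p_s(i\e)=(1+o(1))\,\frac{2i-1}{16\pi s^2}.
\]
\end{lemma}

\begin{proof}
(a) The integrand is entire and periodic, so we may shift each $\theta_l$ by
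$\I\,\mathrm{sgn}(x_l)/\sqrt s$. This produces the factor $e^{-|x|/\sqrt s}$ and
lowers the real part of $\lambda$ by at most $4(\cosh(s^{-1/2})-1)\le4/s$. Each
difference multiplies the integrand by $O(\|\theta\|_2+s^{-1/2})$. Integration
gives the bound.

(b) The left side is $(2\pi)^{-2}$ times the integral of
$2e^{-s\lambda(\theta)}\sin((i-\frac12)\theta_2)\sin(\theta_2/2)$. Substitute
$\theta=\omega/\sqrt s$ and divide by $(i-\frac12)/s^2$. By dominated
convergence, the result tends to
$(2\pi)^{-2}\int_{\mathbb R^2}\omega_2^2e^{-\|\omega\|_2^2}d\omega=1/(8\pi)$.
\end{proof}

\subsection{Proofs for the Types of Memory Bounds}

\begin{proof}[Proof of Lemma \ref{LemFollow}]
Suppose that a team repairs $m$ targets. For each $Y$, generate a run and
demolish the structure at time $2N$. All targets are then unbuilt, so the
continuation depends only on the algorithm's configuration. Different sets $Y$
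require different continuations. Hence $2^m\le2^{O(S)}$.

For verification, generate a run for as many steps as the algorithm has
configurations. If the target has not been built by then, a configuration has
repeated and the target is never built. By the promise, this one run determines
the answer.
\end{proof}

We next reduce runs of unlimited length to short ones. Fix an integer
$\beta=\Theta(b)$ with $\beta\ge10$, large enough that
\begin{equation}\label{EqBeta}
H=\beta\min\{\tau,N^2\}\quad\text{satisfies}\quad
N^3H^2e^{-\beta}\le\eta/1000.
\end{equation}
A {\bf tracker} is a deterministic algorithm that starts from the zero field and
reads, once and in order, the deposits made by at most $k$ robots during at most
$2H$ steps. After each step, a {\bf value tracker} can report any $u_t(x)$ to
within $\eta/4$. A {\bf gradient tracker} can report any difference between
neighbouring squares to within $\eta/2$. A value tracker thus also provides a
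gradient tracker.

\begin{lemma}\label{LemTrack}
Given a value tracker that uses space $S$, all teams can be followed in space
$O(S)+\tO(k)$. A gradient tracker gives the same bound for gradient-only teams.
\end{lemma}

\begin{proof}
Start a new copy of the tracker at each multiple of $H$, and discard it $2H$
steps later. Always consult the oldest remaining copy. It has seen every deposit
of age at most $H$. By Lemma \ref{LemSpec}, the field of the unseen deposits
differs from its spatial mean $c_t$, at every square, by at most
\[
\sum_{s>H}ke^{-s/\tau-s/N^2}\le N^3e^{-\beta}\le\eta/8.
\]
The tracker's differences are therefore legal gradient readings.

For value readings, we add an estimate of $c_t$ that is accurate to $\eta/8$.
The number $c_t$ is the mean of the whole field minus the mean of the tracked
field. Both means obey
$\bar u_{t+1}=e^{-1/\tau}(\bar u_t+\|d_t\|_1/N)$. If $\tau$ is finite, they are
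at most $\tau$, and the accumulated rounding error is at most $\tau+1$ times the
error per step. So $O(b)$ bits suffice. If $\tau=\infty$, we count deposits
exactly until $c_t>2^b+1$. At that point every concentration exceeds every
threshold. This remains true because $\min_xu_t(x)$ cannot decrease, so all later
$fval$ tests can be answered exactly without the count.

We also store $t\bmod H$ and the robots' positions and states, and we advance the
robots using the readings just described. Every reading is within $\eta$ of the
true value for the deposits made so far. The result is therefore a run.
\end{proof}

For the lower bounds, a {\bf loop} with $m$ sites is a placement of signs and at
most $k$ robots, together with a fixed finite gradient-only routine, such that
in every run:
\begin{itemize}
\item The robots visit the $m$ sites in a common cyclic order forever, without
failure. One robot starts on a site, and a lap takes at most $|E|$ steps.
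\item On each visit, a robot reads a bit and then writes a bit of its choice.
\item At a site that has been visited before, the bit read is the bit last
written there.
\end{itemize}

\begin{lemma}\label{LemLoop}
An environment that has a loop with $m$ sites supports $m$ bits.
\end{lemma}

\begin{proof}
A special sign on one starting site makes the robot that starts there the leader.
All other robots write back whatever they read. From its second lap on, the
leader thus reads at each site the bit that it wrote one lap earlier.

For repair, the sites are the targets. On its first lap the leader writes their
build status. On later laps it writes back what it reads, and builds wherever it
reads 1.

To simulate $M$, represent a configuration as a string in which the scanned
symbol also carries the state. Encode these symbols and a separator $\#$ in
blocks of $B$ bits. Put $c_M=1/B$ and $m'=\lfloor m/B\rfloor$. Signs spell out the
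initial configuration on the first $Bm'$ sites and flag the rest as unused. At
unused sites the leader writes 0.

Let $\iota_1,\iota_2,\ldots$ be the symbols that the leader reads, taking the
first $m'$ from the signs. Let $o_1,o_2,\ldots$ be those it writes, so that
$\iota_{j+m'}=o_j$. It writes $o_1=o_2=\#$. For $j\ge1$, it takes $o_{j+2}$ to be
the symbol that replaces $\iota_j$ in one step of $M$. This symbol is determined
by $\iota_{j-1},\iota_j,\iota_{j+1}$, so finite memory suffices. Here
$\iota_0=\#$, separators never change, and a head that moves onto a separator
vanishes. The leader then reads the successive configurations of $M$, separated
by $\#\#$. If it sees an accepting state, it builds its starting site on its next
visit.
\end{proof}

\subsection{Proofs for Open Environments}

\begin{proof}[Proof of Result A.1]
By Lemma \ref{LemTrack}, it suffices to construct trackers. Put $j=0$ for the
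value tracker and $j=1$ for the gradient tracker.

\medskip\noindent{\em Time blocks.}
For each power of two $w\le2H$, divide time into blocks $[iw,(i+1)w)$. At time
$t$, put
\[
t_w=\max\{0,\ w(\lfloor(t+1)/w\rfloor-1)\}.
\]
Then $t_1=t$, and the intervals $[t_{2w},t_w)$ partition $[0,t)$. Each consists
of at most two blocks of length $w$, and its deposits have ages in $[w,4w)$. We
build a summary of each block as its deposits arrive, and discard the summary
$4w$ steps after the block begins. Only $O(b)$ summaries exist at any time.

\medskip\noindent{\em Moments.}
For a block of length $w$, tile $E$ with boxes of side $\lceil\sqrt w\rceil$,
truncated at the north and east walls. A {\em record} for a box stores its
location and, for each monomial of degree at most $30\beta$ in the time and the
two coordinates of a deposit, the sum of that monomial over the deposits. These
are exact integers, and a record takes $\tO(1)$ bits.

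A record determines the contribution of its deposits to high accuracy. To see
this, use the orthonormal eigenfunctions of $L$,
\[
\phi_\theta(y)=c_\theta\cos(\theta_1(y_1-\tfrac12))\cos(\theta_2(y_2-\tfrac12)),
\qquad \theta\in\tfrac\pi n\{0,\ldots,n-1\}^2,
\]
where $0<c_\theta\le2/n$. Put $\xi_\theta=\lambda(\theta)+1/\tau$. A deposit on
$y$ of age $s\in[w,4w)$ contributes
$\sum_\theta\phi_\theta(x)\phi_\theta(y)e^{-s\xi_\theta}$ at $x$.

We omit the terms with $w\xi_\theta>\beta$, each of which is at most
$4e^{-\beta}/N$ in absolute value. In every other term,
$\theta_1,\theta_2\le\frac\pi2\sqrt{\beta/w}$. Let $y^0$ be a corner square of
the box. Then $\phi_\theta(y)e^{-s\xi_\theta}/c_\theta$ is an average of four
functions $e^\zeta$, each multiplied by a constant of modulus one, where
\[
\zeta=-s\xi_\theta\pm\I\theta_1(y_1-y_1^0)\pm\I\theta_2(y_2-y_2^0),
\qquad|\zeta|\le4\beta+\pi\sqrt\beta\le5\beta.
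\]
Replace $e^\zeta$ by its Taylor polynomial of degree $30\beta$. The error is at
most $\sum_{i>30\beta}(5e\beta/i)^i\le e^{-\beta}$. Since $\zeta$ is affine in the
time and coordinates of the deposit, the record determines the sum of this
polynomial over its deposits. The total error is at most $4e^{-\beta}$ per
deposit, and hence at most $8kHe^{-\beta}\le\eta/100$ in all. The sums over
$\theta$ and over records can be evaluated term by term in space $\tO(1)$, with
a further error of at most $\eta/100$.

\medskip\noindent{\em Forgetting light boxes.}
Allow each block at most $R_w=\lceil C_1kb/(\eta w^{j/2})\rceil$ records, where
$C_1$ is a large constant. We manage them by the Space-Saving rule \cite{MAE05}.
Each record has a counter, initially zero. When a deposit arrives in a box that
has no record, that box takes over a record with the smallest counter. The
record's moments are reset, but its counter is kept. Every deposit then updates
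the moments of its box and adds one to the counter. Records that have never been
used take no space.

The smallest counter never decreases. It never exceeds $kw/R_w$, because the
counters sum to at most $kw$. By induction, the number of deposits made so far in
a box is at most its counter if it has a record, and at most the smallest counter
otherwise. The forgotten deposits of a box are those made before it last lost a
record. There are therefore at most $kw/R_w$ of them.

If $w>N$, there is only one box and nothing is forgotten. Otherwise, each
axis-parallel square of side $\sqrt w$ in the plane meets $O(1)$ boxes and images
of boxes. By (\ref{EqImg}) and Lemma \ref{LemKer}(a), the forgotten deposits of
the block change the requested quantity by at most
\[
\frac{kw}{R_w}\cdot Cw^{-1-j/2}\sum_{v\in\mathbb Z^2}e^{-|v|/2}
\le\frac{C\eta}{C_1b}.
\]
For large $C_1$, the sum over all blocks is at most $\eta/8$. The tracker thus
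has the required accuracy.

\medskip\noindent{\em Space.}
There are $O(1+N/w)$ boxes. In $\lceil\sqrt w\rceil$ consecutive steps, one robot
deposits in $O(1)$ of them. The number of records used for a block is therefore
\[
O\bigl(\min\{k\sqrt w,\ 1+N/w,\ R_w\}\bigr).
\]
We have $\min\{k\sqrt w,N/w\}\le(k\sqrt w)^{2/3}(N/w)^{1/3}=kA^{1/3}$ and
$k\sqrt w\le k\sqrt{2\beta\tau}$. If $j=0$, then $R_w=\tO(k/\eta)$. If $j=1$, a
geometric mean gives $\min\{k\sqrt w,R_w\}=\tO(k\eta^{-1/2})$. These are the
claimed bounds.
\end{proof}

\begin{proof}[Proof of Result A.2]
We construct a loop and apply Lemma \ref{LemLoop}. Choose a small constant
$\alpha>0$, then a constant $\gamma>0$ that is small in terms of $\alpha$, and
finally a large constant in the hypothesis $\mu_g\ge C\log^2N$. The constants $C$
in the estimates below do not depend on these choices.

\medskip\noindent{\em Layout.}
Let $g$ be the least power of three with $g\ge n/\mu_g$, and put $\ell=n/g$. Then
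$g\ge3$ and $\mu_g/3<\ell\le\mu_g$. Divide the floor
$[\frac12,n+\frac12]^2$ into $g\times g$ square {\em cells} of side $\ell$. The
{\em station} of a cell is the grid square obtained by rounding the coordinates
of its centre, with ties rounded up. Stations of neighbouring cells lie in a
common row or column, at distance $\lfloor\ell\rfloor$ or $\lceil\ell\rceil$.

Let $k'$ and $r_0$ be the largest powers of three not exceeding $k$ and
$\gamma\mu_g/\log^2N$, respectively. Put $m=2k'r_0$. Then $m$ has the claimed
size, and $m\le k\mu_g\le N/\mu_g^2\le g^2$. We choose $m$ {\em active} cells,
whose stations are the sites, and a cycle of neighbouring cells.
\begin{itemize}
\item If $m/2\ge g$, then $m/g$ is an even integer. The first $m/g$ columns of
cells are active, and we take a Hamiltonian cycle of this rectangle. Put
$r=2r_0$.
\item If $m/2<g$, then $m\le2g/3$. The first $m$ cells of the middle row are
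active. The cycle runs through them and returns through the $m$ cells
immediately to their north. Put $r=4r_0$.
\end{itemize}
In both cases the cycle has $k'r$ cells. Let $\mathcal C$ consist of the active
cells and all their images under reflection in the walls. In both cases,
$\mathcal C$ is symmetric about the horizontal line through the centre of any
active cell.

\medskip\noindent{\em Routine.}
Place $k'$ robots at every $r$th station of the cycle, beginning with a site. Put
$a=\lfloor\alpha\sqrt{r\ell}\rfloor$. At a site $z$, a robot reads 1 if its
gradient reading says that $z+\e$ has the higher concentration, and reads 0
otherwise. To write 1, it walks $a$ squares north and back, depositing once on
each of $z+\e,\ldots,z+a\e$. To write 0, it does the same to the south. At an
inactive station it makes such a walk without depositing. It then travels to the
next station, waiting one step if necessary so that the trip takes
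$\lceil\ell\rceil$ steps. Signs mark the stations, the turning squares, the
directions and the waits, so this routine is finite and fixed.

Each site is first visited before time $T=r(2a+\lceil\ell\rceil)$, and is then
visited exactly every $T$ steps. Since $r\le12\gamma\ell/\log^2N$, we have
$a\le\ell/10$ and $r\ell\le T\le2r\ell$. Using also
$\ell^2\le\min\{\tau,1/\eta\}$, we obtain
\begin{equation}\label{EqT}
\tfrac12\alpha\sqrt T\le a\le\alpha\sqrt T,\qquad
T\le\frac{24\gamma\ell^2}{\log^2N},\qquad T\le\tau,\qquad\eta T\le24\gamma.
\end{equation}
The robots write simultaneously in different cells and travel simultaneously
along disjoint edges of the cycle, so they never collide. A lap takes
$k'T\le k\mu_g^2\le N$ steps.

\medskip\noindent{\em The quantity read.}
Fix a visit to a site $z$ at a time $t\ge T$. By (\ref{EqImg}), the difference
$D=u_t(z+\e)-u_t(z)$ is the sum of
\[
G(y,s)=e^{-s/\tau}\bigl(p_s(z+\e-y)-p_s(z-y)\bigr)
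\]
over the positions $y$ and ages $s$ of all deposits and their images. Lemma
\ref{LemKer}(a), the heat equation for $p_s$, and the inequality
$\tau^{-1}e^{-s/\tau}\le1/s$ give
\begin{equation}\label{EqG}
s^{3/2}|G|+s^2|\nabla_yG|+s^{5/2}|\partial_sG|\le Ce^{-|y-z|/\sqrt s}
\qquad(s\ge1).
\end{equation}
Moreover, $G(\bar y,s)=-G(y,s)$, where $\bar y$ is the reflection of $y$ in the
horizontal line midway between $z$ and $z+\e$.

{\em Generation} $j\ge1$ consists of the deposits, with their images, from visits
that began in $[t-jT,t-(j-1)T)$. Its ages lie in $((j-1)T,jT]$. If $jT\le t$, it
is {\em complete}: every cell of $\mathcal C$ holds exactly $a$ of its deposits.
At most one nonempty generation is incomplete, and that one has no deposit in the
cell of $z$. Put
\[
J=\lceil\ell^2/T\rceil,\qquad\sigma=\frac{a^2}{16\pi T^2}.
\]
A cell is in {\em ring} $i$ if its offset from the cell of $z$, counted in cells,
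has maximum norm $i$. Ring $i\ge1$ has $8i$ cells. We split $D$ into four parts.

\medskip\noindent{\em (1) The cell of $z$, in generations $j\le J$.}
The visit to $z$ in generation $j$, if there was one, began at time $t-jT$. Its
deposits have ages in $[jT-2a,jT]$. Apply Lemma \ref{LemKer}(b), using
$\sum_{i\le a}(2i-1)=a^2$ for a northern trail and $\sum_{i\le a}(2i+1)=a^2+2a$
for a southern one. For small $\alpha$ and large $a$, the visit contributes
\[
\pm(1+\epsilon_j)\,e^{-jT/\tau}\sigma j^{-2},\qquad|\epsilon_j|\le0.05,
\]
with the plus sign exactly when it wrote 1. The total therefore has the sign of
the latest bit, and its magnitude is at least
\[
e^{-T/\tau}\sigma\bigl(0.95-1.05(\pi^2/6-1)\bigr)\ge\sigma/11.
\]

\medskip\noindent{\em (2) Other cells, in generations $j\le J$ and in the
incomplete generation.}
A deposit in ring $i\ge1$ is at distance at least $i\ell/3$ from $z$. Since
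$e^{-v}\le Cv^{-3}$ for $v>0$, (\ref{EqG}) gives $|G|\le C(i\ell)^{-3}$ at every
age. One generation thus contributes at most
$Ca\sum_{i\ge1}i(i\ell)^{-3}\le Ca\ell^{-3}$ in absolute value. The at most $J+1$
generations in this part contribute at most $Ca/(\ell T)$.

\medskip\noindent{\em (3) Complete generations with $J<j\le N^3+1$.}
Here all ages lie in $[jT/2,jT]$, and $jT\ge\ell^2$. Take a cell $B\in\mathcal C$
in ring $i\ge0$. Let $B'\in\mathcal C$ be its reflection in the horizontal line
through the centre of the cell of $z$; possibly $B'=B$. Consider deposits $(y,s)$
in $B$ and $(y',s')$ in $B'$. The point $\bar y'$ lies within distance 2 of $B$,
and $|s-s'|\le T$. By (\ref{EqG}),
\begin{align*}
|G(y,s)+G(y',s')|&=|G(y,s)-G(\bar y',s')|\\
&\le C\bigl(\ell(jT)^{-2}+T(jT)^{-5/2}\bigr)e^{-i\ell/\sqrt{jT}}\\
&\le C\ell(jT)^{-2}e^{-i\ell/\sqrt{jT}}.
\end{align*}
Match the $a$ deposits of $B$ with those of $B'$, and sum over all
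$B\in\mathcal C$. This counts each deposit twice. Since
$\sum_{i\ge0}(8i+1)e^{-i\ell/\sqrt{jT}}\le CjT/\ell^2$, the generation
contributes at most $Ca/(\ell jT)$ in absolute value. Summing over $j$ gives
$Ca\log N/(\ell T)$.

\medskip\noindent{\em (4) The remaining generations.}
Their ages exceed $N^3$. We apply Lemma \ref{LemSpec} in $E$ itself, without
images. They contribute at most
$\sum_{s>N^3}2ke^{-s/N^2}\le2N^3e^{-N}$. This is at most $Ca/(\ell T)$, because
$\ell T\le N^2$.

\medskip
By (\ref{EqT}), parts (2)--(4) together have magnitude at most
$Ca\log N/(\ell T)\le C\sigma\sqrt\gamma/\alpha$. Likewise,
$\eta\le C\sigma\gamma/\alpha^2$. For small $\gamma$, the sum of these two bounds
is less than $\sigma/11$. The robot therefore reads the latest bit, whatever was
written elsewhere and whatever error the adversary chooses.
\end{proof}

\subsection{Proofs for Environments with Obstacles}

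\begin{proof}[Proof of Result B.1]
We construct a value tracker. First note that, for integers $s\le2^{O(b)}$, any
entry of $P^s$ can be computed to within $2^{-O(b)}$ in space $\tO(1)$. Indeed,
$\|L\|\le8$, so $O(b)$ terms of the Taylor series suffice for $e^{-L}$, and their
entries can be found by enumerating walks. Higher powers are obtained by
recursively halving the exponent and recomputing entries when needed. This
recursion has depth $O(b)$ and amplifies errors by a factor of at most
$2^{O(b)}$.

If $\tau\le A^{2/3}$, we simply store all deposits. There are at most
$2kH\le2k\beta\tau=\tO(k\mu^2)$ of them.

Otherwise, put $w=\lceil A^{2/3}\rceil$ and store the deposits of the last $w$
steps. This suffices while $t\le w$. For later times,
\begin{equation}\label{EqSplit}
u_t=P^wu_{t-w}+\sum_{s=1}^wP^sd_{t-s}.
\end{equation}
Let $V$ be the span of the eigenvectors of $L$ with eigenvalue at most $\beta/w$.
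By Lemma \ref{LemSpec}, its dimension is at most
$R=\lceil1+12N\sqrt{\beta/w}\rceil=\tO(kA^{2/3})$. The algorithm does not need to
compute $V$.

In place of $u_j$, where $j=t-w$, we store a vector $\nu_j$, beginning with
$\nu_0=0$. It has at most $R$ nonzero entries, these are positive multiples of
$2^{-2\beta}$, and their sum is at most $kj$. Such a vector takes $\tO(R)$ bits.

To update it, let $\nu^*=P(\nu_j+d_j)$. This vector is nonnegative and has sum at
most $k(j+1)\le2NH$. Its orthogonal projection on $V$ is a nonnegative
combination of the projections of point masses. By Carath\'eodory's theorem for
cones, some nonnegative $\nu$ with at most $R$ nonzero entries has the same
projection. As $V$ contains the constants, $\nu$ and $\nu^*$ have the same sum.
Since $\nu-\nu^*$ is orthogonal to $V$,
\[
\|P^w(\nu-\nu^*)\|_\infty\le e^{-\beta}\|\nu-\nu^*\|_2\le4NHe^{-\beta}.
\]
Rounding the entries of $\nu$ down gives a vector of the permitted form for which
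this error is at most $\varepsilon=5NHe^{-\beta}$.

The algorithm enumerates all vectors of the permitted form. For each, it computes
this error to within $\varepsilon$, one square at a time. It takes as $\nu_{j+1}$
the first vector whose computed error is at most $2\varepsilon$. Such a vector
exists, and its true error is at most $3\varepsilon$. The search uses space
$\tO(R)$. Now
\[
P^w(\nu_{j+1}-u_{j+1})=P^w(\nu_{j+1}-\nu^*)+P\,P^w(\nu_j-u_j).
\]
Induction and (\ref{EqBeta}) give
$\|P^w(\nu_j-u_j)\|_\infty\le6H\varepsilon\le\eta/8$. Substituting $\nu_{t-w}$ for
$u_{t-w}$ in (\ref{EqSplit}) thus yields a value tracker that uses space
$\tO(kw+R)=\tO(k\mu^2)$. Lemma \ref{LemTrack} completes the proof.
\end{proof}

\begin{proof}[Proof of Result B.2]
We again construct a loop. Choose a small constant $\gamma>0$, and then a large
constant in the hypothesis $\mu\ge C\log N$. Put
\[
h=\lfloor\gamma\mu\rfloor,\quad\Delta=\lceil20\log N\rceil,\quad
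r=\lceil(h+1)^2/\Delta\rceil,\quad m=kr,\quad T=2r\Delta.
\]
Then $m$ has the claimed size, $2\le h+1\le\mu/2$, and
$2(h+1)^2\le T\le4(h+1)^2\le\tau$.

\medskip\noindent{\em Layout and routine.}
The environment consists of the {\em spine} $\{1,\ldots,m\Delta\}\times\{0,1\}$
and the columns $\{i\Delta\}\times\{-h,\ldots,h+1\}$ for $1\le i\le m$. Its
bounding rectangle has area $kT(h+1)\le4k(h+1)^3\le N$. The sites are the squares
$(i\Delta,0)$.

Signs lead the robots east along row 0 and back along row 1. This cycle has
length $kT$, which is the number of squares in the spine. We place $k$ robots on
it at spacing $T$, one of them on a site. Each robot moves in every step, so
there are no collisions and each site is visited every $T$ steps. At a site $z$,
a robot reads a bit by comparing $z$ with $z+\e$, as before. In the same step, it
deposits on $z+\e$ to write 1 or on $z$ to write 0.

\medskip\noindent{\em Reduction to half of the comb.}
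The robots read only the function $v_t(x,j)=u_t(x,1+j)-u_t(x,-j)$, defined for
$j\ge0$. Its domain is a path, the {\em base} $j=0$, with a tooth of $h$ further
vertices attached at each site. Between deposits it evolves by
$e^{-s/\tau}q_s$, where $q_s=e^{-sL'}$. Here $L'$ is the Laplacian of this half
comb, with 2 added to the diagonal entry of each base vertex. The matrices $q_s$
are symmetric and have nonnegative entries. Writing a bit at $z$ adds
$\pm\delta_z$ to $v$, and the quantity read there is $v_t(z)$. We need three
estimates.

\medskip\noindent{\em (1) Decay.}
Apply Cauchy--Schwarz along each tooth, starting from its base vertex. This gives
$\|f\|_2^2\le(h+1)^2\langle f,L'f\rangle$ for all $f$. Every eigenvalue of $L'$ is
thus at least $(h+1)^{-2}$. The spectral expansion now gives, for sites $z,z'$ and
$j\ge1$,
\begin{equation}\label{EqDecay}
q_s(z,z')\le e^{-s/(h+1)^2},\qquad q_{jT}(z,z)\le e^{-2(j-1)}q_T(z,z).
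\end{equation}

\medskip\noindent{\em (2) Signal.}
Put $\vartheta=\pi/(2h+1)$ and $\lambda_0=2-2\cos\vartheta\le\vartheta^2$. Let
$\psi$ equal $\sin(j\vartheta)$ at height $j$ on the tooth at $z$, and zero
elsewhere. Then $L'\psi=\lambda_0\psi-(\sin\vartheta)\delta_z$. Hence
$F(s)=\langle q_s\delta_z,\psi\rangle$ satisfies
\[
F(0)=0,\qquad F'(s)=-\lambda_0F(s)+q_s(z,z)\sin\vartheta.
\]
As $L'(z,z)\le5$, Jensen's inequality in the spectral expansion gives
$q_s(z,z)\ge e^{-5s}$. Since $\lambda_0T\le4\pi^2$, it follows that
\[
F(T/2)\ge e^{-\lambda_0T/2}\sin\vartheta\int_0^1e^{-5s}\,ds\ge c/h.
\]
Therefore
$q_T(z,z)=\|q_{T/2}\delta_z\|_2^2\ge F(T/2)^2/\|\psi\|_2^2\ge c/h^3$, where $c$
does not depend on $\gamma$.

\medskip\noindent{\em (3) Interference.}
For the site $z=(x_0,0)$, let $f(x,j)=2^{-|x-x_0|}$. Then $L'f=0$ on the teeth. At
a base vertex, each of the at most two base neighbours contributes at least $-f$
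to $L'f$, and the added diagonal term contributes $2f$. So $L'f\ge0$ everywhere.
It follows that $q_s\delta_z\le q_sf\le f$. Thus $q_s(z,z')\le2^{-i\Delta}$ when
$z'$ is $i$ sites away from $z$. Take the geometric mean of this bound and the
first bound in (\ref{EqDecay}). All deposits at other sites together then change
$v_t(z)$ by at most
\[
2\sum_{i\ge1}\sum_{s\ge1}2^{-i\Delta/2}e^{-s/(2(h+1)^2)}\le Ch^2N^{-10}.
\]

\medskip
Now consider a read at a site $z$ that has been visited before. The earlier
deposits at this site have ages $T,2T,\ldots$. By (\ref{EqDecay}), their total
contribution has the sign of the latest bit, and its magnitude is at least
\[
e^{-T/\tau}q_T(z,z)\Bigl(1-\sum_{j\ge1}e^{-2j}\Bigr)\ge c/h^3.
\]
Interference and sensor error total at most $Ch^2N^{-10}+\gamma^3/h^3$, because
$\eta\le\mu^{-3}$. Since $h\le N^{1/3}$, this is smaller than the signal when
$\gamma$ is small and $N$ is large. The read is therefore correct, and Lemma
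\ref{LemLoop} applies.
\end{proof}

\subsection{Proofs for the Comparison with Visual Sensing}

\begin{proof}[Proof of Result C.1]
The hypotheses give $\mu_g=\mu=A^{1/3}$ and $\eta\le\mu^{-3}$, and they imply the
size conditions of Results A.2 and B.2. The two capacity estimates follow from
these results, Results A.1 and B.1, and Lemma \ref{LemFollow}.

For the visual robot, let signs mark the edges and the root of a spanning tree.
By always taking the next tree edge in clockwise order, the robot tours all
squares in fewer than $2N$ steps. On its first tour it copies the build status of
each square into that square's bit. On later tours it builds every square whose
bit is 1.
\end{proof}

\begin{proof}[Proof of Result C.2]
The upper bounds for diffusing fields follow from Results A.1 and B.1 and Lemma
\ref{LemFollow}. For visual robots, we store the whole configuration.

For the lower bounds, we may assume $\epsilon<\chi$. By the space hierarchy
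theorem \cite{SHL65}, some one-tape machine $M$ decides in linear space a language
that is not decidable in space $O(|x|^\delta)$ for any $\delta<1$.

Consider either of the two diffusing cases. Put $\kappa'=0$ if $\kappa=0$, and
otherwise take a rational $\kappa'$ slightly below $\kappa$. We can then choose a
rational $\rho$ with $\chi(\kappa)-\epsilon<\rho<\chi(\kappa')$. Given a long
input $x$, take a perfect square $N=\Theta(|x|^{1/\rho})$ and put
$k=\lceil N^{\kappa'}\rceil$. Apply Result A.2 or B.2 with $\tau=\infty$ and error
$1/N$. The resulting environment supports enough bits to run $M$ on $x$.

This environment has $N'$ squares, where $cN/\log N\le N'\le N$; for the comb,
this follows from $N'\ge mh$. Hence $k\le(N')^\kappa$, and the team remains correct
for the smaller error $(N')^{-2}$. We thus have an instance of the stated kind
that satisfies the promise, and whose answer is yes exactly when $M$ accepts $x$.
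Its bits can be recomputed from $x$ in polylogarithmic space. A verification
algorithm with space exponent $\chi-\epsilon$ would therefore decide the language
in space $O(|x|^{(\chi-\epsilon)/\rho})$, a contradiction.

For visual robots, one robot simulates $M$ directly, as in \cite{WV18,WV22}. It
uses as its tape the bits along a path that winds through an open environment of
$O(|x|)$ squares, after copying $x$ from the signs. The same argument then applies
with $\chi=1$.
\end{proof}

\end{document}
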